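\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof and a Correction of the Duality Theorem\\for Robust Optimization with Expectation Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Miller's duality between an expectation-constrained maximization over martingale laws and a minimization over partially concave functions. The dual functions are defined by one formula, in the manner of Burkholder, so neither concave envelopes nor nearly optimal martingales have to be constructed. The original statement needs a correction: it is true for every compact state space and false for every non-compact one. On a general state space we prove it under a Slater condition and a continuity condition, neither of which can be dropped. Under the original hypotheses alone, we show that the primal value is the supremum of the dual values over compact subintervals.
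\end{abstract}

\noindent\textbf{Key words.} Robust optimization, expectation constraints, strong duality, Burkholder's method.

\smallskip
\noindent\textbf{AMS subject classifications.} 60G42, 90C46, 91G80.

\section{Introduction}

This note revisits a theorem of Miller \cite{Miller} that expresses model-free price bounds, given finitely many option quotes, as the value of a single linear program. We determine when the theorem holds and give a simpler proof.

Fix integers $n\geq1$ and $d\geq0$, an interval $C\subset\R$, a starting point $x_0\in C$, and a history $z_0=(x_0,\ldots,x_{1-d})\in C^d$, which is empty if $d=0$. Let $\cQ$ be the set of laws of $C$-valued martingales $(X_1,\ldots,X_n)$ with mean $x_0$, and put $X_j=x_j$ for $j\leq0$. For $1\leq k\leq n$, let $f_k:C^{d+1}\to\R$ and $g_k:C^{d+1}\to\R^{p_k}$ be continuous, each scalar component having an affine majorant. With $p=\sum_kp_k$, set
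\[
F:=\sum_{k=1}^n f_k(X_k,\ldots,X_{k-d}),\qquad G:=\big(g_k(X_k,\ldots,X_{k-d})\big)_{k=1}^n\in\R^p .
\]
The majorants ensure that $F$ and the components of $G$ have expectations in $[-\infty,\infty)$. Inequalities between vectors are componentwise. We call $\Q\in\cQ$ \emph{feasible} if $\E^\Q[G]\geq0$. The primal problem and its relaxations are
\begin{equation}\label{eq:primal}
\overline p_\epsilon:=\sup\big\{\E^\Q[F]:\ \Q\in\cQ,\ \E^\Q[G]\geq-\epsilon\one\big\}\quad(\epsilon\geq0),\qquad \overline p:=\overline p_0 .
\end{equation}

For $y\in C$ and $z\in C^d$, let $y*z\in C^d$ be the updated history, that is, the first $d$ entries of $(y,z)$. Given $h_1,\ldots,h_n$, we call functions $\phi_1,\ldots,\phi_n:C\times C^d\to\R$ a \emph{super-solution for $h$} if, with $\phi_{n+1}:=0$,
\begin{equation}\label{eq:super}
\phi_k(\cdot,z)\text{ is concave}\quad\text{and}\quad\phi_k(y,z)\geq h_k(y,z)+\phi_{k+1}(y,y*z)\qquad\text{for all }k,y,z.
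\end{equation}
For $\lambda=(\lambda_1,\ldots,\lambda_n)\in\R^p_+$, with $\lambda_k\in\R_+^{p_k}$, write $h^\lambda_k:=f_k+\lambda_k\cdot g_k$. Miller's dual problem is\footnote{The space of continuous functions is written $C_0$ in \cite{Miller}. Requiring them also to vanish at infinity would change nothing for compact $C$, and could only widen the gaps in Section~\ref{sec:examples}.}
\begin{equation}\label{eq:dual}
\overline d:=\inf\big\{\phi_1(x_0,z_0):\ \lambda\geq0,\ \phi\text{ is a continuous super-solution for }h^\lambda\big\}.
\end{equation}
Let $\underline d$ be the same infimum without the continuity requirement.

Theorem~1 of \cite{Miller} asserts that $\overline p\leq\overline d$, with equality whenever a feasible law exists. \emph{The equality is false in this generality}, for two independent reasons exhibited in Section~\ref{sec:examples}. Each of the following conditions removes one of them.
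\begin{itemize}
\item[(S)] If $\lambda\geq0$ and $\E^\Q[\lambda\cdot G]\leq0$ for all $\Q\in\cQ$, then $\E^\Q[\lambda\cdot G]=0$ for all $\Q\in\cQ$.
\item[(U)] There is an affine function $\rho$ such that, for every $\eta>0$, some $\delta>0$ satisfies
\[
|u(y,z)-u(y,z')|\leq\eta\,\rho(y,z)\qquad(y\in C,\ z,z'\in C^d,\ |z-z'|_\infty\leq\delta)
\]
whenever $u$ is some $f_k$ or a component of some $g_k$.
\end{itemize}
Condition (S) is Slater's condition in a form that allows equality constraints. It holds if some $\Q$ has $\E^\Q[G]>0$. It also holds if the attainable values of $\E^\Q[G]$ form a subset of $\R^p$ whose relative interior meets $\R^p_+$. Condition (U) holds if $d=0$ or the data are uniformly continuous, and so whenever $C$ is compact.

Our main result is the following.

\begin{thm}\label{thm:main}
We always have $\overline p\leq\underline d\leq\overline d$. Suppose that a feasible law exists.
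\begin{enumerate}
\item[(a)] If $C$ is compact, then $\overline p=\overline d$.
\item[(b)] For every $C$, we have $\underline d=\lim_{\epsilon\downarrow0}\overline p_\epsilon$. Moreover, \textup{(S)} implies $\overline p=\underline d$, and \textup{(U)} implies $\underline d=\overline d$.
\end{enumerate}
\end{thm}

Part (a) is Miller's statement, unchanged, on every state space for which it is true. Proposition~\ref{prop:local} below adds a version for arbitrary $C$ that needs neither (S) nor (U).

The closest earlier arguments go through iterated concave envelopes, which Kahal\'e \cite{Kahale} uses to compute price bounds. Miller approximates each envelope by two-point laws, using a Carath\'eodory-type theorem. He pastes these laws into a martingale, controls its error and its support by two inductions, and then invokes infinite-dimensional Lagrange duality. Beiglb\"ock and Nutz \cite[Proposition~2.1]{BN} give a concise treatment of the unconstrained problem over finitely supported martingales, which also pastes nearly optimal kernels.

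We avoid this construction. We define $\phi_k(y,z)$ as the best expected remaining pay-off over finitely supported martingales whose first value is \emph{random} with mean $y$. Then $\phi_1(x_0,z_0)$ has the desired bound by definition, and each half of \eqref{eq:super} takes one line. The multiplier comes from a separating hyperplane in $\R^{1+p}$.

These tools are classical. Defining a special function as a supremum over simple martingales is Burkholder's method \cite{Burkholder,Osekowski}. For one period, our concavity argument is that of \cite[Lemma~2.2]{BN}. Separating the set of attainable moments is standard in moment problems \cite{Kemperman}, and our weak duality proof is a rearrangement of Miller's use of Jensen's inequality. Approximately calibrated models, as in \eqref{eq:primal}, are used by Hou and Ob\l\'oj \cite{HO}. What we add is the shorter route to Miller's duality and the correction of its statement.

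\section{Some Examples and Counterexamples}\label{sec:examples}

We first show why the statement must be corrected, and then return to the financial applications. Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\subsection{A Gap on Every Non-Compact State Space}

Let $C$ be non-compact, with endpoints $-\infty\leq a<b\leq\infty$. After a translation, $[-r,r]\subset(a,b)$ for some $r>0$. Take $n=1$, $d=0$, $x_0=0$ and $f_1(y)=\min(|y|/r,1)$. Let $g_1$ be a continuous function on $\R$ that is negative on $(a,b)\setminus\{0\}$, is zero elsewhere, and tends to zero at $\pm\infty$. For $C=\R$, one can take $g_1(y)=-|y|e^{-|y|}$.

A feasible law charges only $0$ and those endpoints that belong to $C$. There is at most one such endpoint and the mean is zero, so $\delta_0$ is the only feasible law. Thus $\overline p=0$. On the other hand, any concave $\phi_1\geq f_1+\lambda g_1$ satisfies
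\[
\phi_1(0)\geq\liminf_{s\downarrow a,\ t\uparrow b}\min\{\phi_1(s),\phi_1(t)\}\geq1 .
\]
Since $\phi_1\equiv1$ is admissible, $\underline d=\overline d=1$.

Here (U) holds and (S) fails. The proof in \cite{Miller} treats feasibility as Slater's condition for affine constraints. That condition, however, also requires the feasible point to lie in the relative interior of the domain. A related gap, for a discontinuous claim, appears in \cite[Section~4]{BFM}.

\subsection{A Gap Caused by Continuity}

Take $C=\R$, $n=d=1$, $x_0=0$, $f_1(y,z)=\min(|yz|,1)$ and $g_1\equiv1$. Every law is strictly feasible, so (S) holds. Since $F=f_1(X_1,0)=0$, we have $\overline p=0$. Any super-solution for any $h^\lambda$ satisfies
\[
\phi_1(0,z)\geq\tfrac12\phi_1(1/z,z)+\tfrac12\phi_1(-1/z,z)\geq1\qquad(z\neq0).
\]
Continuity forces $\phi_1(0,0)\geq1$, and so $\overline d=1$. The concave envelope of $f_1$ in $y$ is $\one_{\{z\neq0\}}$. Thus the envelopes used in \cite{Miller} need not be admissible in \eqref{eq:dual}.

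\subsection{Forward-Starting Calls, Variance Swaps and Gamma Swaps}

The constraints in the applications of \cite{Miller} are bid and ask prices of calls. They satisfy (S) as soon as one martingale model prices every call strictly inside its spread.

Calls and the forward-starting pay-off $(y-z)^+$ are Lipschitz, so they satisfy (U). The gamma swap pay-off $u(y,z)=(y\wedge z)\log^2(y/z)$ is homogeneous of degree one and extends continuously to $[0,\infty)^2$. With $\rho=1+y+z$,
\[
|u(y,z)-u(y,z')|=\rho\,|u(y/\rho,z/\rho)-u(y/\rho,z'/\rho)|,
\]
so (U) follows from uniform continuity on $[0,2]^2$. The variance swap has $d=0$, so (U) is automatic. Its pay-off $-2\log y$ has an affine majorant, as required both here and in \cite{Miller}, only when $C$ is bounded away from zero.

\section{Proof of Main Results}\label{sec:proof}

The proof rests on three observations:
\begin{enumerate}
\item Every super-solution bounds the expected pay-off of every martingale.
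\item The best expected pay-off over finitely supported martingales is itself a super-solution.
\item A separating hyperplane turns the constraints into a multiplier.
\end{enumerate}

\subsection{Weak Duality without Constraints}

Let $h_1,\ldots,h_n:C^{d+1}\to\R$ be continuous functions with affine majorants. For a path $\xi=(\xi_k,\ldots,\xi_n)$ with history $z=(\xi_{k-1},\ldots,\xi_{k-d})$, the remaining pay-off is
\[
H_k(\xi;z):=\sum_{j=k}^n h_j(\xi_j,\ldots,\xi_{j-d}).
\]
With $H_{n+1}:=0$, it satisfies
\begin{equation}\label{eq:split}
H_k(y,\xi_{k+1},\ldots,\xi_n;z)=h_k(y,z)+H_{k+1}(\xi_{k+1},\ldots,\xi_n;y*z).
\end{equation}
Let $\cM_k(y)$ be the set of laws of $C$-valued martingales $X=(X_k,\ldots,X_n)$ with mean $y$, where $X_k$ may be random. Let $\cS_k(y)$ be the subset of finitely supported laws. Then $\cQ=\cM_1(x_0)$, and we write $\cS:=\cS_1(x_0)$.

\begin{lem}\label{lem:weak}
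If $\phi$ is a super-solution for $h$, then $\E^\Q[H_k(X;z)]\leq\phi_k(y,z)$ for all $k,y,z$ and all $\Q\in\cM_k(y)$.
\end{lem}

\begin{proof}
We use backward induction on $k$. For almost every $t$ under the law of $X_k$,
\[
\E^\Q[H_k(X;z)\mid X_k=t]\leq h_k(t,z)+\phi_{k+1}(t,t*z)\leq\phi_k(t,z).
\]
The first inequality is trivial for $k=n$. For $k<n$ it follows from \eqref{eq:split} and the induction hypothesis, because the conditional law of $(X_{k+1},\ldots,X_n)$ lies in $\cM_{k+1}(t)$. Now integrate in $t$ and apply Jensen's inequality to $\phi_k(\cdot,z)$.
\end{proof}

The history $z$ stays fixed in this integration, so no measurability of $\phi_k$ in $z$ is needed.

\subsection{Strong Duality without Constraints}

Our dual functions are
\begin{equation}\label{eq:V}
V_k(y,z):=\sup_{\Q\in\cS_k(y)}\E^\Q[H_k(X;z)].
\end{equation}

\begin{lem}\label{lem:strong}
$V$ is a super-solution for $h$.
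\end{lem}

\begin{proof}
The constant path gives $V_k>-\infty$. An affine majorant of $H_k(\cdot\,;z)$ has the same expectation under all laws in $\cS_k(y)$, so $V_k<\infty$.

The martingale identities $\E[\psi(X_k,\ldots,X_j)(X_{j+1}-X_j)]=0$ are linear in the law. Hence
\[
\theta\,\cS_k(y)+(1-\theta)\,\cS_k(y')\subset\cS_k\big(\theta y+(1-\theta)y'\big)\qquad(0\leq\theta\leq1),
\]
and $V_k(\cdot,z)$ is concave.

For $k<n$, placing the constant $y$ in front of a martingale from $\cS_{k+1}(y)$ gives one from $\cS_k(y)$. By \eqref{eq:split}, $V_k(y,z)\geq h_k(y,z)+V_{k+1}(y,y*z)$. For $k=n$, use the law $\delta_y$.
\end{proof}

Since $\cS\subset\cQ$, the two lemmas give unconstrained duality:
\begin{equation}\label{eq:unconstrained}
V_1(x_0,z_0)=\sup_{\Q\in\cS}\E^\Q[H_1(X;z_0)]=\sup_{\Q\in\cQ}\E^\Q[H_1(X;z_0)]=\min_\phi\phi_1(x_0,z_0),
\end{equation}
where $\phi$ runs over all super-solutions for $h$. It remains to check continuity, a step that is missing in \cite{Miller}.

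\begin{lem}\label{lem:cont}
If the functions $h_k$ satisfy the estimate in \textup{(U)}, then every $V_k$ is continuous.
\end{lem}

\begin{proof}
Let $\eta,\delta$ be as in (U), and let $|z-z'|_\infty\leq\delta$. Replacing $z$ by $z'$ changes $H_k(X;z)$ by at most $\eta\sum_{j\geq k}\rho(X_j,\ldots,X_{j-d})$, where the history is $z$. This sum has the same expectation $R(y,z)$ under all laws in $\cS_k(y)$, and $R$ is affine. Therefore
\[
|V_k(y,z)-V_k(y,z')|\leq\eta R(y,z).
\]
As $R$ is locally bounded, it suffices to prove continuity in $y$ for fixed $z$.

A finite concave function on $C$ is continuous in the interior and lower semicontinuous at an endpoint $a\in C$. For upper semicontinuity at $a$, fix $\eta>0$. For large $M$,
\[
H_k(\xi;z)\leq H_k(a,\ldots,a;z)+\eta+M\sum_{j=k}^n|\xi_j-a|\qquad\text{for all }\xi .
\]
Indeed, this holds near $(a,\ldots,a)$ by continuity, and elsewhere by the affine majorant. Since $X_j-a$ has constant sign, $\E^\Q|X_j-a|=|y-a|$ for $\Q\in\cS_k(y)$. Thus $V_k(y,z)\leq V_k(a,z)+\eta+Mn|y-a|$.
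\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following separation theorem \cite[Theorem~20.2]{Rockafellar}: if $K$ and $P$ are disjoint non-empty convex subsets of $\R^m$ and $P$ is polyhedral, then some hyperplane separates them and does not contain $K$. The last clause is needed only for the assertion about (S).

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are three steps.

\begin{enumerate}
\item \emph{Weak duality.} Let $\lambda\geq0$, and let $\phi$ be a super-solution for $h^\lambda$. If $\Q\in\cQ$ and $\E^\Q[G]\geq-\epsilon\one$, then Lemma~\ref{lem:weak} gives
\[
\E^\Q[F]\leq\E^\Q[F+\lambda\cdot G]+\epsilon|\lambda|_1\leq\phi_1(x_0,z_0)+\epsilon|\lambda|_1 .
\]
Take the supremum over $\Q$, let $\epsilon\downarrow0$, and then take the infimum over $(\lambda,\phi)$. This yields
\begin{equation}\label{eq:chain}
\overline p\leq\lim_{\epsilon\downarrow0}\overline p_\epsilon\leq\underline d\leq\overline d .
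\end{equation}

\item \emph{Part (b).} Assume that a feasible law exists, and either that $\epsilon>0$, or that $\epsilon=0$ and (S) holds. We show that $\underline d\leq c$ for every real $c>\overline p_\epsilon$. The non-empty convex set
\[
K:=\big\{\big(\E^\Q[F]-c,\ \E^\Q[G]+\epsilon\one\big):\ \Q\in\cS\big\}
\]
does not meet the cone $\R_+^{1+p}$. Separating the two gives a non-zero $(\mu,\lambda)\geq0$ such that
\begin{equation}\label{eq:sep}
\mu\big(\E^\Q[F]-c\big)+\E^\Q[\lambda\cdot G]+\epsilon|\lambda|_1\leq0\qquad\text{for all }\Q\in\cS,
\end{equation}
with strict inequality for at least one $\Q$.

Suppose that $\mu=0$. Applying \eqref{eq:unconstrained} to $h_k=\lambda_k\cdot g_k$, we get $\E^\Q[\lambda\cdot G]\leq-\epsilon|\lambda|_1$ for all $\Q\in\cQ$, strictly for at least one. This contradicts feasibility if $\epsilon>0$, and (S) if $\epsilon=0$.

We may therefore normalize $\mu=1$. Let $V$ be given by \eqref{eq:V} for $h=h^\lambda$. Then \eqref{eq:sep} gives $V_1(x_0,z_0)\leq c$, so $\underline d\leq c$ by Lemma~\ref{lem:strong}.

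Hence $\underline d\leq\overline p_\epsilon$. Together with \eqref{eq:chain}, this proves the first two assertions of (b). Under (U), each $h^\lambda$ satisfies the hypothesis of Lemma~\ref{lem:cont}, with $(1+|\lambda|_1)\rho$ in place of $\rho$. The minimum in \eqref{eq:unconstrained} is then attained by a continuous super-solution, so $\underline d=\overline d$.

\item \emph{Part (a).} If $C$ is compact, then (U) holds, so $\overline d=\lim_{\epsilon\downarrow0}\overline p_\epsilon$. Choose $\Q_j\in\cQ$ with $\E^{\Q_j}[G]\geq-\one/j$ and $\E^{\Q_j}[F]\to\overline d$. These laws live on the compact set $C^n$, so a subsequence converges weakly to some $\Q$. The martingale identities with continuous $\psi$ pass to the limit, as do the expectations of $X_1$, $F$ and $G$. Thus $\Q$ is feasible, and $\overline p\geq\E^\Q[F]=\overline d$.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion and Conclusion}

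The simplification comes from letting the first value in \eqref{eq:V} be random. The dual problem asks only for the inequality in \eqref{eq:super}, and this inequality concerns a single first value $y$. We therefore never have to choose continuations for several values at once, which is the work done by pasting in \cite{BN,Miller}.

The gaps in Section~\ref{sec:examples} come from a lack of compactness. Acciaio, Beiglb\"ock, Penkner and Schachermayer \cite{ABPS} restore compactness by assuming that an option of superlinear growth is traded, but the affine majorants exclude this here. One can instead truncate the state space, as the computations in \cite{Miller} do. We close by showing that this recovers $\overline p$ with no extra hypothesis.

For a compact interval $I\subset C$ containing the initial data, let $\overline p(I)$ and $\overline d(I)$ be the primal and dual values with $I$ in place of $C$.

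\begin{prop}\label{prop:local}
If a feasible law exists, then $\overline p=\sup_I\overline d(I)$.
\end{prop}

\begin{proof}
We need the following form of the martingale Tchakaloff theorem of Beiglb\"ock and Nutz \cite[Section~5]{BN}: if $\Q\in\cM_k(y)$ and $\Psi$ is a $\Q$-integrable Borel function of the path with values in $\R^m$, then $\E^{\Q'}[\Psi]=\E^\Q[\Psi]$ for some $\Q'\in\cS_k(y)$.

For completeness, we prove it by backward induction. The set
\[
\Gamma:=\big\{(t,\E^{\Q'}[\Psi]):\ t\in C,\ \Q'\in\cS_k(t)\big\}
\]
is convex, as in Lemma~\ref{lem:strong}. It contains $(X_k,\E^\Q[\Psi\mid X_k])$ almost surely. This is clear for $k=n$. For $k<n$, apply the induction hypothesis to $\Psi(t,\cdot)$ and the conditional law given $X_k=t$, and place $t$ in front. An integrable random vector that lies almost surely in a convex subset of a Euclidean space has its mean in that set. (Otherwise some hyperplane through the mean has the set on one side. The vector then lies almost surely in this hyperplane, and one inducts on the dimension.) Hence $(y,\E^\Q[\Psi])\in\Gamma$, as required.

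Apply this to a feasible law with $\Psi=G$. It shows that some $I$ carries a feasible law. Taking $\Psi=(F,G)$ for each feasible $\Q$ with $\E^\Q[F]>-\infty$ gives $\overline p=\sup_I\overline p(I)$. Both $\overline p(I)$ and $\overline d(I)$ are non-decreasing in $I$, so both suprema may be restricted to intervals carrying a feasible law. For these intervals, $\overline p(I)=\overline d(I)$ by Theorem~\ref{thm:main}(a).
\end{proof}

\end{document}
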